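# Private $k$-Median in Every Norm: An $O(\log\log k)$ Approximation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private clustering of at most $n$ points in the unit ball of an arbitrary norm on $\mathbb R^d$, given by an evaluation oracle. Efficient private algorithms in high dimension have relied on Euclidean tools such as random projections. We show that Euclidean geometry is almost unnecessary. For every norm and every fixed $\gamma>0$, we give a polynomial-time $\epsilon$-differentially private algorithm whose $k$-median loss is, with high probability, $O(\log\log k)\cdot\mathsf{OPT}+\tilde O(k^{2+\gamma}d/\epsilon)$. For $k$-means the ratio is squared. For every fixed $\eta\in(0,1)$, we also obtain a constant ratio, with the same additive error, in expected time $k^{O(\log^\eta k)}\mathsf{poly}(n,d)$. This is polynomial whenever $k\le\exp((\ln n)^{1-\eta})$. The algorithm grows a small non-private sample into a large one in which every point can be exchanged for one of its neighbors.

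## 1. Introduction

Many kinds of sensitive data are compared in non-Euclidean norms. Histograms are compared by earth mover's distance, covariance matrices by the operator norm, and signals by $\ell_\infty$. We ask how well such data can be clustered under differential privacy (Dwork et al., 2006).

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $X$ be a dataset in its unit ball. We want a set $Z$ of at most $k$ centers that approximately minimizes
$$\mathrm{cost}(X,Z)=\sum_{x\in X}\min_{z\in Z}\|x-z\|^p,$$
where $p=1$ is $k$-median and $p=2$ is $k$-means. Private guarantees take the form $\alpha\cdot\mathsf{OPT}+\beta$, where $\mathsf{OPT}$ is the optimum over centers in $\mathbb R^d$.

Efficiency and privacy are each easy to obtain alone. Without privacy, local search over the data points gives a constant ratio in every metric. Without a time limit, the exponential mechanism over a net gives $\alpha=1$ and $\beta=\tilde O(kd/\epsilon)$. The first approach publishes data points, and the second searches an exponentially large set.

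For the Euclidean norm, Balcan et al. (2017) obtained both properties by privately constructing a small *candidate set* of centers. Their ratios are $O(\log^{3/2}n)$ for $k$-median and $O(\log^3n)$ for $k$-means. Later work reached constant ratios, using random projections or locality-sensitive hashing. These algorithms can be applied to another norm by approximating its ball with an ellipsoid, but this loses at least a factor $\sqrt d$ in the worst case. We know of no published polynomial-time algorithm that does better for general norms with $\beta=\mathsf{poly}(k,d,\log n,1/\epsilon)$.

*Table 1.* Guarantees for $\epsilon$-private $k$-median. Every row has $\beta=\mathsf{poly}(k,d,\log n,1/\epsilon)$.

| Reference | Norm | Time | Ratio |
|---|---|---|---|
| Balcan et al. (2017) | Euclidean | polynomial | $O(\log^{3/2}n)$ |
| Ghazi et al. (2020) | Euclidean | polynomial | $O(1)$ |
| Gupta et al. (2010), run on a net | any | exponential in $d$ | $6$ |
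| Reduction to the Euclidean case | any | polynomial | $\mathsf{poly}(d)$ |
| Corollary 1 | any | polynomial | $O(\log\log k)$ |
| Corollary 2, fixed $\eta$ | any | $k^{O(\log^\eta k)}\mathsf{poly}(n,d)$, expected | $O(1)$ |

### 1.1. Our Contributions

All results assume bounded data and oracle access to the norm, as specified in Section 3.

- We give a polynomial-time $\epsilon$-private algorithm for every norm. Its ratio is $O(\log\log k)$ for $k$-median and $O((\log\log k)^2)$ for $k$-means, independent of $n$ and $d$. Its additive error is $\tilde O(k^{2+\gamma}d/\epsilon)$ for any fixed $\gamma>0$ (Corollary 1). The factor $d/\epsilon$ is necessary (Section 6.3).
- We prove a trade-off between time and ratio (Theorem 5). It gives a constant ratio in expected polynomial time for $k\le\exp((\ln n)^{1-\eta})$, with any fixed $\eta\in(0,1)$ (Corollary 2).
- Our main tool privately locates a dense ball when the promised cluster holds only a $\Theta(1/k)$ fraction of the data (Theorems 2 and 3). Until its final averaging step, it uses only pairwise distances.

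We do not obtain a constant ratio in polynomial time for all $k$.

### 1.2. Our Techniques

A natural attempt is to pick a random data point, sample about $d$ of its neighbors, and release their noisy mean. The noise hides each neighbor. It does not hide the first point, which influenced the choice of all the others.

**Growing a Sample:** We instead sample in layers of geometrically increasing size. Each layer is drawn from a Gibbs distribution that favors small *average* distance to the previous layer, at inverse temperature $\lambda=O(\log k)$. A layer of $T$ points guides only $T$ draws. Exchanging one of its points for a neighbor therefore changes the law of everything that follows by a factor of only $e^{O(\lambda)}$. A point with many more than $e^{O(\lambda)}$ neighbors is hidden among them. Weights based on graph core numbers suppress the points that lack such neighbors.

**Controlling the Spread:** About $\log d$ layers are needed, and the sample could spread out at every one. We track a free energy and bound its expected increase in two ways. The triangle inequality gives $O(1)$ per layer. A generalization argument gives $\mathsf{polylog}(k)/T$ for a layer of $T$ draws. Only the first $O(\log\log k)$ layers therefore matter.

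**Drawing Blocks:** Each draw returns a block of $b$ points that attract one another. Layers then grow by a factor of $b$, while an exchange still costs $e^{O(\lambda)}$. This leaves $O(1+\log_b\log k)$ costly layers. The price is the time needed to draw a block.

## 2. Related Work

Gupta et al. (2010) and Jones et al. (2021) cluster privately in general metrics, given a public list of possible centers. Balcan et al. (2017) construct such a list in Euclidean space. Stemmer and Kaplan (2018) obtained a constant ratio for Euclidean $k$-means under approximate privacy. Ghazi et al. (2020) essentially matched the non-private Euclidean ratios, including under pure privacy.

Privately locating a small cluster was studied by Nissim et al. (2016). Repeatedly locating and removing dense balls is a known route to clustering (Feldman et al., 2017; Jones et al., 2021), and Sections 4.3 and 5 follow it. Cohen et al. (2026) note that their online sketch works in any metric with an efficient private dense-ball routine, and that they know of such routines only for Euclidean space. Ghazi et al. (2026) show that sufficiently accurate private $k$-means coresets in $\ell_\infty$ are hard to compute if one-way functions exist.

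Our averaging routine combines three known ideas:

- the majority filter of FriendlyCore (Tsfadia et al., 2022);
- $K$-norm noise (Hardt and Talwar, 2010);
- conversion to pure privacy by smoothing and mixing (Mangoubi and Vishnoi, 2022; Lin et al., 2025).

Our new ingredient is the layered sampler of Section 4.2 and its analysis. Its sampling step resembles dependent random choice (Fox and Sudakov, 2011). Its potential is of the kind used in alternating minimization (Csiszár and Tusnády, 1984).

## 3. Preliminaries

**Notation:** Write $\mathcal B(z,r)$ for the closed ball of $\|\cdot\|$, and $t_+=\max(t,0)$. The distribution $\mathsf{Lap}(s)$ has density $e^{-|t|/s}/(2s)$. The notation $\tilde O$ hides factors polylogarithmic in $nd/\delta$, where $\delta\in(0,1/2]$ is the failure probability. In asymptotic bounds, $\log\log k$ is read as at least $1$.

**Problem Setup:** Datasets are multisets in $\mathcal B(0,1)$, and repeated points count as distinct elements. Their size is at most a public bound $n\ge\max(k,2)$. We assume $\epsilon\le1$.

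**Definition 1.** An algorithm $\mathcal M$ is *$\epsilon$-differentially private* if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]$ for every event $E$ and all $X,X'$ that differ by adding or removing one point.

**Problem 1.** For an arbitrary norm, find $k$ centers in polynomial time and with $\epsilon$-differential privacy, with $\beta=\mathsf{poly}(k,d,\log n,1/\epsilon)$ and with $\alpha$ as small as possible.

**Computational Model:** We count real arithmetic operations, draws from standard one-dimensional distributions, and evaluations of the norm. We assume
$$\|v\|_\infty\le\|v\|\le M\|v\|_\infty,\qquad M=2d^2.$$
Given any inner and outer radii for the unit ball, a data-independent change of coordinates achieves this. It can be found in time polynomial in $d$ and the logarithm of their ratio (Grötschel et al., 1988).

We use two further published results.

- A uniform point of $\mathcal B(0,1)$ can be sampled within total variation distance $\xi$ in time $\mathsf{poly}(d,\log(1/\xi))$ (Lovász and Vempala, 2006).
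- In a finite metric with a list of allowed centers, local search finds an $O(1)$-approximation in polynomial time, for $p=1$ (Arya et al., 2004) and for $p=2$ (Gupta and Tangwongsan, 2008).

**Core Numbers:** Fix a dataset $U$ and a radius $r$. The *core number* $c(x)$ (Seidman, 1983) is the largest $c$ such that $x$ belongs to a subset of $U$ in which every point has at least $c$ points of the subset within distance $r$, counting itself. Core numbers can be computed by repeatedly deleting a point of minimum degree. The definition gives three facts.

- **(C1)** At least $c(x)$ points $y\in U\cap\mathcal B(x,r)$ have $c(y)\ge c(x)$.
- **(C2)** Adding a point to $U$ raises each existing core number by $0$ or $1$.
- **(C3)** If $Q\subseteq U$ has diameter at most $r$, then $c(x)\ge|Q|$ for all $x\in Q$.

## 4. Private Candidate Set

We first average a sample that is already concentrated. We then show how to produce such a sample, and finally apply the resulting routine at every scale.

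### 4.1. Private Averaging Routine

Let $m_0=\lceil100d\ln(2nM)\rceil$, $\sigma=1/(nM)$ and $\xi=0.01(\sigma/2)^d$.

> **Algorithm 1** `average`$(S,\rho)$
>
> **input** $S=(y_1,\dots,y_m)$ in $\mathcal B(0,1)$ with $m\ge m_0$, and $\rho\ge1/n$.
>
> 1. Let $f_i$ be the fraction of $S$ within $2\rho$ of $y_i$. Put $w_i=(f_i-0.6)_+$ and $W=\sum_iw_i$.
> 2. If $W=0$ or $W+\mathsf{Lap}(2)<0.2m$, put $v=0$. Otherwise put $v=\sum_iw_iy_i/W+\zeta$, where $\zeta$ has density proportional to $e^{-d\|\zeta\|/\rho}$.
> 3. Replace $v$ by $v/\max(1,\|v\|)$.
> 4. With probability $0.1$, output a uniform point of $[-2,2]^d$. Otherwise output $v$ plus a uniform point of $[-\sigma,\sigma]^d$.

The noise $\zeta$ is a uniform point of $\mathcal B(0,1)$ times an independent Gamma variable of shape $d+1$ and scale $\rho/d$. It satisfies $\mathbb E\|\zeta\|=\rho$. We sample it within total variation distance $\xi$, which takes polynomial time.

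**Theorem 1.** *Replacing one entry of $S$ changes the probability of any output event of Algorithm 1 by a factor of at most $e^3$. If at least $0.9m$ entries lie within $\rho$ of some $y\in\mathcal B(0,1)$, then the output lies within $17\rho$ of $y$ with probability at least $2/3$.*

*Proof.* Let $S,S'$ differ in one entry. The weight of each common entry changes by at most $1/m$, and the two other entries have weight at most $0.4$. So the weight vectors, indexed by all $m+1$ entries, differ by at most $2$ in $\ell_1$.

An entry with positive weight in either input is within $2\rho$ of more than half of the common entries. Any two such entries are therefore within $4\rho$ of each other.

Suppose $\max(W,W')\ge0.1m$. Then both totals are positive, and the normalized weights are within total variation distance $20/m$. The weighted means differ by at most $80\rho/m\le\rho/d$. With exact noise, the test and the noise each contribute a factor of at most $e$.

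Suppose instead that $W,W'<0.1m$. Then on both inputs $v=0$, except with probability $e^{-m/20}\le\xi$.

In either case, allowing for the sampling error,
$$\Pr[v\in E]\le e^2\Pr[v'\in E]+10\xi.$$
The output is supported on $[-2,2]^d$, where its density is
$$P(z)=0.1\cdot4^{-d}+0.9(2\sigma)^{-d}\Pr[\|v-z\|_\infty\le\sigma].$$
Since $10\xi(2\sigma)^{-d}=0.1\cdot4^{-d}\le P'(z)$, we get $P(z)\le(e^2+1)P'(z)\le e^3P'(z)$.

For accuracy, the hypothesis gives $W\ge0.27m$, so the test fails with probability at most $0.01$. Every entry of positive weight is within $3\rho$ of $y$. Also $\|\zeta\|\le5\rho$, except with probability $0.2+\xi$. In that case $\|v-y\|\le8\rho$ after step 2. Step 3 at most doubles this distance. With probability $0.9$, step 4 adds at most $1/n\le\rho$. The failure probabilities sum to less than $1/3$. ∎

### 4.2. Private Location of a Dense Ball

Put $K=8k$ and $L=\ln(2K)$. The routine has a real parameter $\lambda\in[1,L]$ and an integer parameter $b\in[2,L+1]$. Define
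$$\ell=1+\log_bL,\qquad D=2^{16}L\ell/\lambda,\qquad\theta=12b\lambda D+2\ln n.$$
Its input is a dataset $U$ of size $N$, a radius $r\ge1/n$, and a real threshold $\tau\in[4,n]$.

We measure distances by the truncated metric
$$\Delta(x,y)=\min(\|x-y\|/r,\ D).$$
For distributions $\mu,\mu'$ on points, $\Delta(\mu,\mu')$ denotes the expected distance between independent draws. Inside $\Delta$, a tuple stands for the uniform distribution on its entries, and a distribution on tuples stands for the corresponding mixture. This extension is symmetric and obeys the triangle inequality, although $\Delta(\mu,\mu)$ may be positive.

Give each $x\in U$ the penalty $V(x)=\theta(1-c(x)/\tau)_+$. Call $x$ *dense* if $c(x)\ge\tau/2$, and *sparse* otherwise. Sparse points have $V(x)\ge\theta/2$.

The set of *blocks* is $\Omega=U^b\cup\{*\}$, where $*$ is an extra block consisting of $b$ copies of the origin. The weights of $Y=(y_1,\dots,y_b)\in U^b$ and of $*$ are
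$$\omega(Y)=\exp\Big(-\sum_iV(y_i)-\lambda b\,\Delta(Y,Y)\Big),\qquad\omega(*)=\max(\tau,N/K)^b\,e^{-\lambda(b+D)}.$$
Let $\pi$ be the distribution on $\Omega$ proportional to $\omega$. For a tuple or distribution $\mu$, define the Gibbs distribution
$$G_\mu(Y)\propto\omega(Y)\,e^{-\lambda\Delta(\mu,Y)}.$$

> **Algorithm 2** `locate`$(U,r,\tau)$
>
> 1. Let $h\ge1$ be the least integer with $b^{h+1}\ge m_0$.
> 2. Draw one block $S_0$ from $\pi$.
> 3. For $j=1,\dots,h$, draw $b^j$ independent blocks from $\nu_j=G_{S_{j-1}}$ and concatenate them into $S_j$.
> 4. Output `average`$(S_h,Dr)$.

The number of blocks in each new layer equals the number of points in the previous layer. Since $b\le m_0$, the total number of draws is at most $2b^h\le2m_0$.

**Theorem 2.** *Let $\epsilon_0\le1$. Algorithm 2 is $\epsilon_0$-differentially private whenever $\tau_0\le\tau\le n$, where*
$$\tau_0=2m_0b\,(8e^{5\lambda+3}+\theta)/\epsilon_0.$$

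*Proof.* Let $U'=U\cup\{x\}$, and use primes for quantities computed from $U'$. By (C2) and the formula for $\omega(*)$,
$$\omega(Y)\le\omega'(Y)\le e^{b\theta/\tau}\omega(Y)\qquad\text{for all }Y\in\Omega.\tag{1}$$

We switch the draws from $U$ to $U'$ one at a time. These hybrid algorithms are well defined, because $G_S$ and $G'_S$ make sense for every tuple $S$ of points in the unit ball.

Consider two consecutive hybrids, which differ in one draw. Condition on all earlier layers and on the other draws in the same layer. These have the same joint law in both hybrids. Fix an output event, and let $g(Y)$ be its conditional probability when the distinguished draw is set to $Y$. The function $g$ is the same in both hybrids, and it is defined on all $b$-tuples in the unit ball.

If $Y$ and $\tilde Y$ differ in one entry, by $\Delta$-distance at most $u$, then
$$g(Y)\le e^{2\lambda u+3}g(\tilde Y).\tag{2}$$
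For the last layer, this follows from Theorem 1. For an earlier layer $S_j$, the change moves every $\Delta(S_j,\cdot)$ by at most $u/|S_j|$. The law of each of the $|S_j|$ draws in the next layer then changes by a factor of at most $e^{2\lambda u/|S_j|}$. The output depends on $S_j$ only through that layer, which gives (2).

Let $S$ be the previous layer, and put $f(Y)=\omega'(Y)e^{-\lambda\Delta(S,Y)}$. In layer $0$, put $f=\omega'$. We claim that every $g\ge0$ satisfying (2) obeys
$$\sum_{Y\in\Omega'\setminus\Omega}f(Y)g(Y)\le q\sum_{Y\in\Omega'}f(Y)g(Y),\qquad q=\frac{4b\,e^{5\lambda+3}}\tau.\tag{3}$$

*Case 1: $x$ is dense in $U'$.* By (C1), at least $\tau/2-1\ge\tau/4$ points $y\in U$ satisfy $\Delta(x,y)\le1$ and $V'(y)\le V'(x)$. Take a block with $x$ in position $i$, and replace that entry by such a $y$. The term $\lambda b\Delta(Y,Y)$ changes by at most $2\lambda$, and $\lambda\Delta(S,Y)$ changes by at most $\lambda$. Together with (2), this shows that $fg$ decreases by a factor of at most $e^{5\lambda+3}$.

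For fixed $i$, distinct pairs $(Y,y)$ give distinct blocks. Hence the blocks with $x$ in position $i$ carry at most a $q/b$ fraction of the total sum. Summing over $i$ proves (3).

*Case 2: $x$ is sparse in $U'$.* At most $(N')^b$ blocks contain $x$. Each has $f(Y)\le e^{-\theta/2}$, and $b$ applications of (2) give $g(Y)\le e^{b(2\lambda D+3)}g(*)$. Also $f(*)\ge(N'/K)^be^{-\lambda b-2\lambda D}$. So the left side of (3) is at most $f(*)g(*)$ times
$$\exp\big(-\theta/2+b\ln K+\lambda b+2\lambda D+b(2\lambda D+3)\big)\le e^{-\theta/2+6b\lambda D}=1/n\le q.$$
This proves (3) in both cases.

When the distinguished draw uses $U'$, the event has conditional probability $\sum_{\Omega'}fg\big/\sum_{\Omega'}f$. Apply (3) to $g$ and to the constant function $1$. Since $q\le1/2$, restricting both sums to $\Omega$ changes the quotient by a factor in $[e^{-2q},e^{2q}]$. By (1), replacing $\omega'$ by $\omega$ then changes it by a factor in $[e^{-b\theta/\tau},e^{b\theta/\tau}]$. The result is the conditional probability when the draw uses $U$.

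Over at most $2m_0$ draws, the privacy loss in either direction is at most $2m_0(2q+b\theta/\tau)\le\epsilon_0$. ∎

Privacy holds for every input. Accuracy needs a cluster to exist.

**Theorem 3.** *Suppose that $N\le K\tau$ and that some $Q\subseteq U$ has $|Q|\ge\tau$ and diameter at most $r$. Then, with probability at least $1/2$, the output $z$ of Algorithm 2 satisfies $|U\cap\mathcal B(z,18Dr)|\ge\tau/2$.*

We assume these hypotheses for the rest of this subsection. By (C3), $V=0$ on $Q$, and so
$$\sum_{Y\in Q^b}\omega(Y)\ge\tau^be^{-\lambda b}.\tag{4}$$

For a distribution $\nu$ on blocks, let $H(\nu)=\mathrm{KL}(\nu\,\|\,\pi)$. The Gibbs variational principle states that, for any function $u$ on $\Omega$,
$$\mathbb E_\nu u\le H(\nu)+\ln\mathbb E_\pi e^u,\quad\text{with equality when }\nu\propto\pi e^u.\tag{5}$$
Define
$$\Phi(\mu)=-\frac1\lambda\ln\mathbb E_{Y\sim\pi}e^{-\lambda\Delta(\mu,Y)}=\min_\nu\Big[\Delta(\mu,\nu)+\frac{H(\nu)}\lambda\Big].\tag{6}$$
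The minimum is attained at $G_\mu$. The function $\Phi$ is nonnegative and concave, and it is small when $\mu$ is close to a substantial share of the blocks. Our potential is
$$\Psi(\nu)=\Phi(\nu)+H(\nu)/\lambda.$$

The first lemma controls $\Phi$ on single blocks.

**Lemma 1.** $\mathbb E_{Y\sim\pi}\,e^{\lambda\Phi(Y)}\le e^{20L}$.

*Proof.* Put $F(Y)=\sum_{Y'\in\Omega}\omega(Y')e^{-\lambda\Delta(Y,Y')}$. The expectation equals $\sum_Y\omega(Y)/F(Y)$. By (4), every block satisfies
$$F(Y)\ge\tau^be^{-\lambda(b+D)}.\tag{7}$$
Since $N\le K\tau$, the term for $*$ is therefore at most $1$.

Let $Y=(y_1,\dots,y_b)\in U^b$. Let $\chi_i=1$ if $y_i$ is sparse, and $\chi_i=0$ otherwise. We claim that, for every $i$,
$$\ln F(Y)\ge b\ln\frac\tau2-bV(y_i)-(2b+1)\lambda-\lambda\Delta(Y,y_i)+\frac{b\lambda D}2\chi_i.\tag{8}$$
If $y_i$ is dense, (C1) gives at least $\tau/2$ points within $\Delta$-distance $1$ of $y_i$, each with penalty at most $V(y_i)$. Every block $Y'$ formed from them has $\Delta(Y',Y')\le2$ and $\Delta(Y,Y')\le\Delta(Y,y_i)+1$. Summing over these blocks gives (8). If $y_i$ is sparse, then $bV(y_i)\ge b\lambda D\ge\lambda D+b\lambda D/2$, and (8) follows from (7).

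Define
$$s(Y)=\frac1b\sum_i\big(\Delta(Y,y_i)+D\chi_i\big).$$
Average (8) over $i$, and use $b-1\ge b/2$ and $2b+1\le5b/2$. This gives
$$\frac{\omega(Y)}{F(Y)}\le\Big(\frac2\tau\Big)^b\exp\Big(\frac{b\lambda}2\big(5-s(Y)\big)\Big).$$
Put $s_0=5+2L/\lambda$. Since $2/\tau\le e^L/N$, each block with $s(Y)\ge s_0$ contributes at most $N^{-b}$. Together these blocks contribute at most $1$.

For the remaining blocks, choose a maximal set of dense points whose pairwise $\Delta$-distances exceed $2$. Their unit $\Delta$-balls are disjoint, and each contains at least $\tau/2$ points. So there are at most $2N/\tau\le e^L$ chosen points.

If $s(Y)<s_0$, then some $i$ has $\Delta(Y,y_i)+D\chi_i<s_0\le D$. This $y_i$ is dense, so $Y$ is within $s_0+2$ of a chosen point. Assign $Y$ to one such point. Two blocks assigned to the same point, equal or not, are at distance at most $2s_0+4$. The blocks assigned to one point therefore contribute at most $e^{\lambda(2s_0+4)}=e^{14\lambda+4L}$ in total.

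The whole sum is at most $2+e^{14\lambda+5L}\le e^{20L}$. ∎

The second lemma is the source of the doubly logarithmic ratio. Put $a=20L/\lambda$.

**Lemma 2.** *Let $S$ consist of $T$ independent blocks drawn from any distribution $\nu$ on $\Omega$. Then*
$$\mathbb E\,\Psi(G_S)\le\Psi(\nu)+\min\Big(a,\ \frac{\lambda D^2}{2T}\Big).$$

*Proof.* Write $\nu^+=G_S$, and let $Y_1,\dots,Y_T$ be the blocks of $S$. By (6) and concavity,
$$\Delta(S,\nu^+)+H(\nu^+)/\lambda=\Phi(S),\qquad\mathbb E\,\Phi(S)\le\Phi(\nu).\tag{9}$$

*First bound.* The triangle inequality gives $\Phi(\nu^+)\le\Delta(\nu^+,Y_i)+\Phi(Y_i)$ for each $i$. Averaging over $i$ and using (9), we obtain
$$\Psi(\nu^+)\le\Phi(S)+\frac1T\sum_i\Phi(Y_i).\tag{10}$$
By (5) and Lemma 1, $\mathbb E_{Y\sim\nu}\Phi(Y)\le H(\nu)/\lambda+a$. Taking expectations in (10) gives $\mathbb E\Psi(\nu^+)\le\Psi(\nu)+a$.

*Second bound.* Let $e_S(Y)=\Delta(\nu,Y)-\Delta(S,Y)$ be the sampling error at $Y$. Using $\nu$ as a competitor in the minimum that defines $\Phi(\nu^+)$, we get
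$$\Psi(\nu^+)\le\Delta(\nu,\nu^+)+\frac{H(\nu)+H(\nu^+)}\lambda=\Phi(S)+\frac{H(\nu)}\lambda+\mathbb E_{Y\sim\nu^+}e_S(Y).$$
By (9), it remains to bound the expectation of the last term.

Let $\psi(t)=\ln\mathbb E_{Y\sim G_\nu}\exp(t\,e_S(Y))$, which is convex in $t$. Since $\nu^+\propto G_\nu\exp(\lambda e_S)$,
$$\mathbb E_{Y\sim\nu^+}e_S(Y)=\psi'(\lambda)\le\frac{\psi(2\lambda)-\psi(\lambda)}\lambda.$$
For fixed $Y$, the error $e_S(Y)$ is an average of $T$ independent centered variables, each with range of length at most $D$. Hoeffding's lemma gives $\mathbb E_S\exp(t\,e_S(Y))\le\exp(t^2D^2/(8T))$.

The distribution $G_\nu$ does not depend on $S$. Jensen's inequality therefore gives both $\mathbb E\psi(2\lambda)\le\lambda^2D^2/(2T)$ and $\mathbb E\psi(\lambda)\ge0$. The second bound follows. ∎

*Proof of Theorem 3.* Since $S_0$ is a single block, (10) gives $\Psi(\nu_1)\le2\Phi(S_0)$. Lemma 1 and Jensen's inequality then give $\mathbb E\Psi(\nu_1)\le2a$. Applying Lemma 2 conditionally at each later layer, we obtain
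$$\mathbb E\Phi(S_h)\le\mathbb E\Psi(\nu_h)\le2a+\sum_{j\ge1}\min\Big(a,\frac{\lambda D^2}{2b^j}\Big)\le a\big(3+\log_b(\lambda D^2)\big)=:A.$$
Because $\ell\le L$, we have $\lambda D^2\le2^{32}L^4$. Hence $A\le35a\ell\le D/50$.

With probability at least $3/4$, we have $\Phi(S_h)\le4A$, that is,
$$\mathbb E_{Y\sim\pi}e^{-\lambda\Delta(S_h,Y)}\ge e^{-4\lambda A}.$$
Condition on this event. By (4), $\pi(*)\le e^{-\lambda D}$. The blocks with a sparse entry have total probability at most $K^be^{\lambda b-\theta/2}\le e^{-\lambda D}$. These two kinds of blocks together contribute at most $2e^{-\lambda D}\le\frac12e^{-4\lambda A}$ to the expectation.

It follows that some block $Y\in U^b$ with only dense entries has $\Delta(S_h,Y)\le4A+(\ln2)/\lambda\le5A$. One of its entries $y$ then has $\Delta(S_h,y)\le5A\le D/10$. By Markov's inequality, at least nine tenths of $S_h$ lie within $Dr$ of $y$.

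By Theorem 1, the output is within $17Dr$ of $y$ with conditional probability at least $2/3$. Since $y$ is dense, $\mathcal B(y,r)$ contains at least $\tau/2$ points of $U$. The overall success probability is at least $\frac34\cdot\frac23=\frac12$. ∎

### 4.3. Private Construction of Candidate Set

Let
$$I=\lceil\log_2n\rceil,\qquad R=\lceil80k\ln(2n/\delta)\rceil,\qquad\epsilon_0=\frac\epsilon{4R(I+1)},$$
and take $\tau_0$ from Theorem 2.

> **Algorithm 3** `candidate`$(X)$
>
> 1. Put $C=\{0\}$ and $U=X$. If $\tau_0>n$, output $C$ and stop.
> 2. For $i=0,\dots,I$, put $r_i=2^i/n$ and repeat the following $R$ times:
>    - Put $\tilde N=|U|+\mathsf{Lap}(1/\epsilon_0)$ and $\tau=\min\big(n,\max(\tau_0,\tilde N/(4k))\big)$.
>    - Compute $z=$ `locate`$(U,r_i,\tau)$ and add $z$ to $C$.
>    - Remove from $U$ all points of $\mathcal B(z,18Dr_i)$.
> 3. Output $C$.

**Theorem 4.** *Algorithm 3 is $(\epsilon/2)$-differentially private, and $|C|=\tilde O(k)$. With probability at least $1-\delta/2$,*
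$$\mathrm{cost}(X,C)\le4(72D)^p\,\mathsf{OPT}+8kI\tau_0+18D.$$

*Proof.* Given the previous outputs, $U$ is obtained from $X$ by deleting a fixed region. Neighboring datasets therefore give equal or neighboring sets $U$. Privacy follows by composing $2R(I+1)$ steps, each of which is $\epsilon_0$-private. The size bound is immediate.

If $\tau_0>n$, the cost is at most $n$ and the claim holds. Assume now that $\tau_0\le n$.

Let $Z^*$ be an optimal set of centers, and let $n_i$ count the points of $X$ farther than $r_i/2$ from $Z^*$. At scale $i$, call the current set $U$ *large* if its size $N$ exceeds $\max(2n_i,8k\tau_0)$.

Suppose that $U$ is large. At least half of its points are within $r_i/2$ of $Z^*$, so it contains at least $N/(2k)$ points of diameter at most $r_i$. With probability at least $0.9$, we have $|\tilde N-N|\le N/2$. In that case $N/(8k)\le\tau\le N/(2k)$, and Theorem 3 applies. So with probability at least $0.45$, the round removes at least $N/(16k)$ points.

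Thus each round multiplies the expectation of $|U|\cdot\mathbf 1[U\text{ is large}]$ by at most $1-1/(40k)$. After $R$ rounds, $U$ is large with probability at most $ne^{-R/(40k)}\le\delta/(4n)$. There are $I+1\le n$ scales. So with probability at least $1-\delta/2$, at most $2n_i+8k\tau_0$ points survive scale $i$, for every $i$.

Every point is within distance $1$ of the candidate $0$. A point removed at scale $i$ is also within $18Dr_i$ of $C$. Since $r_I\ge1$,
$$\mathrm{cost}(X,C)\le n\min(1,18D/n)^p+\sum_{i=0}^{I-1}(2n_i+8k\tau_0)\min(1,36Dr_i)^p.$$
A point at distance $t$ from $Z^*$ is counted in $n_i$ only when $r_i<2t$. Summing a geometric series gives $\sum_in_ir_i^p\le2\cdot2^p\,\mathsf{OPT}$, and the bound follows. ∎

## 5. From Candidate Set to Private Clustering

The candidate set is small, so we can release a noisy count for each candidate and finish without further access to the data.

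> **Algorithm 4** Private Clustering
>
> 1. Compute $C=$ `candidate`$(X)$, and discard the candidates of norm greater than $2$.
> 2. Move each point of $X$ to its nearest candidate, breaking ties by a fixed rule. Call the resulting multiset $X'$.
> 3. Add independent $\mathsf{Lap}(2/\epsilon)$ noise to the multiplicity of every candidate, and round to the nearest integer in $[0,n]$. Call the result $\tilde X$.
> 4. Output the at most $k$ centers that non-private local search chooses from $C$ for $\tilde X$.

**Theorem 5.** *Let $p\in\{1,2\}$, $\gamma\in(0,1]$ and $L=\ln(16k)$. Let $b\in[2,L+1]$ be an integer, and put $\ell=1+\log_bL$ and $\lambda=\max(1,\gamma L/5)$. For every norm, in the setting of Section 3, Algorithm 4 is $\epsilon$-differentially private. With probability at least $1-\delta$, its output $Z$ satisfies*
$$\mathrm{cost}(X,Z)\le O\big((\ell/\gamma)^p\big)\cdot\mathsf{OPT}+\tilde O\big(k^{2+\gamma}d/\epsilon\big).$$
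*It can be implemented in time $n^b\cdot P$, or in expected time $e^{O(L(b+\ell))}\cdot P$, where $P=\mathsf{poly}(n,d,\log(1/\delta))$.*

*Proof.* **Privacy.** Given $C$, adding a point changes one multiplicity by $1$. So step 3 is $(\epsilon/2)$-private, and we compose it with Theorem 4.

**Loss.** Let $\Gamma=\mathrm{cost}(X,C)$. Discarding candidates does not change $\Gamma$, because every data point is closer to $0$ than to a candidate of norm greater than $2$.

Let $E$ be the total absolute error in the multiplicities. With probability at least $1-\delta/2$,
$$E\le|C|\Big(1+\frac2\epsilon\ln\frac{2|C|}\delta\Big)=\tilde O(k/\epsilon).$$
For centers in $C$, the costs on $X'$ and on $\tilde X$ differ by at most $16E$.

Move each center of an optimal solution $Z^*$ to its nearest candidate, and call the result $Z^\circ$. This at most doubles the distance from any point of $X'$ to the centers. Using $(u+v)^p\le2(u^p+v^p)$, we get
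$$\mathrm{cost}(X',Z^\circ)\le4\,\mathrm{cost}(X',Z^*)\le8(\Gamma+\mathsf{OPT}).$$
Local search gives $\mathrm{cost}(\tilde X,Z)=O(\mathrm{cost}(\tilde X,Z^\circ))$. Therefore
$$\mathrm{cost}(X,Z)\le2\Gamma+2\,\mathrm{cost}(X',Z)=O(\Gamma+\mathsf{OPT}+E).$$

Now apply Theorem 4. Our choice of $\lambda$ gives $D=O(\ell/\gamma)$ and $e^{5\lambda}=O(k^\gamma)$. The quantities $b$, $D$ and $\theta$ are polylogarithmic in $n$. Hence $\tau_0=\tilde O(k^{1+\gamma}d/\epsilon)$, which gives the stated loss.

**Time.** All steps other than drawing blocks take polynomial time, and polynomially many blocks are drawn. Enumerating $\Omega$ gives the first time bound.

For the second bound, we draw blocks exactly by rejection sampling. Give proposal mass $1$ to each tuple in $U^b$, and mass $\omega(*)$ to $*$. Accept a proposed block with probability equal to its target weight divided by its proposal mass. This ratio is at most $1$. The block $*$ alone makes the acceptance probability at least
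$$\frac{\omega(*)e^{-\lambda D}}{N^b+\omega(*)}\ge\frac12K^{-b}e^{-\lambda b-2\lambda D}=e^{-O(L(b+\ell))}.$$
This holds on every input, whether or not the hypotheses of Theorem 3 are met. ∎

Taking $b=2$ gives our main result.

**Corollary 1.** *Fix $\gamma\in(0,1]$. For every norm, in the setting of Section 3, there is an $\epsilon$-differentially private algorithm that runs in time $\mathsf{poly}(n,d,\log(1/\delta))$ and, with probability at least $1-\delta$, has loss*
$$O\big((\log\log k)^p\big)\cdot\mathsf{OPT}+\tilde O(k^{2+\gamma}d/\epsilon).$$

## 6. Extensions

### 6.1. Constant Approximation Ratio

Larger blocks reduce the ratio and change only the logarithmic factors in the additive error.

**Corollary 2.** *Fix $\gamma\in(0,1]$ and $\eta\in(0,1)$. For every norm, in the setting of Section 3, there is an $\epsilon$-differentially private algorithm for $k$-median and $k$-means whose loss is, with probability at least $1-\delta$,*
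$$O(1)\cdot\mathsf{OPT}+\tilde O(k^{2+\gamma}d/\epsilon).$$
*Its expected time is $k^{O(\log^\eta k)}\mathsf{poly}(n,d,\log(1/\delta))$. This is polynomial when $k\le\exp((\ln n)^{1-\eta})$. The constants depend only on $\gamma$ and $\eta$.*

*Proof.* Take $b=\lceil L^\eta\rceil$ in Theorem 5. Then $\ell\le1+1/\eta$, and the expected time is $e^{O(L^{1+\eta})}P$. For the last claim, use $(1-\eta)(1+\eta)\le1$. ∎

### 6.2. Constrained Centers

Suppose that the data lie in a public closed set and that the centers must lie there too. Moving each output center to a nearest point of that set preserves privacy, and it at most doubles the center's distance to every data point. Both corollaries therefore still hold whenever this projection can be computed in polynomial time.

For example, consider probability distributions on a $d$-point metric space of diameter $1$, under earth mover's distance. After subtracting a fixed distribution, they lie in the unit ball of the transportation norm. Both the norm and the projection are linear programs. Our guarantees thus apply, with centers that are themselves probability distributions.

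### 6.3. Dependence on the Dimension

The standard packing argument (Hardt and Talwar, 2010) shows that the factor $d/\epsilon$ is needed in every norm, already for $k=1$. By comparing volumes, the unit ball contains at least $2^d$ points at pairwise distance at least $1/2$. A dataset of $s\le n$ copies of one of them has $\mathsf{OPT}=0$.

Suppose that an algorithm has additive error below $s/16$ with probability at least $1/2$. On each of these datasets, it then outputs a center at distance less than $1/4$ from the repeated point with probability at least $1/2$. These events are disjoint. Comparing each dataset with the empty one gives $2^de^{-\epsilon s}/2\le1$. Hence, for $d\ge3$, any finite ratio requires $\beta=\Omega(\min(n,d/\epsilon))$.

## 7. Conclusions

For bounded data in any norm given by an oracle, private $k$-median admits a polynomial-time $O(\log\log k)$ approximation, with additive error nearly linear in $d$ and polynomial in $k$. A constant ratio is possible in expected time that is slightly superpolynomial in $k$. The constants in our analysis are large, and we make no claim of practical performance.

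Two questions remain. Can a constant ratio be achieved in polynomial time for all $k$ and all norms? Can the factor $k^{2+\gamma}$ in the additive error be reduced to $k$ without worsening the ratio?
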